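# On the Kadec–Klee condition for k-centres

Claude

*Autonomous unpublished manuscript*

## 1. PRELIMINARIES

### 1.1. Introduction

Means, medians and $k$-means all solve one approximation problem. Given a probability measure $P$ on a separable metric space $(E,d)$ and a discrepancy function $\phi$, one minimizes
$$W(A,P)=\int\phi(d(x,A))\,P(dx)$$
over the class $\mathcal E_k$ of nonempty sets with at most $k$ points. The minimizers are the *$k$-centres* of $P$.

Lember [14] studied this problem with no growth restriction on $\phi$, for laws satisfying
$$\int\phi(d(x,x_0)+c)\,P(dx)<\infty\quad\text{for all }c\ge0.\tag{1}$$
His basic hypothesis is

**B**: $E$ has a Hausdorff topology $\tau$ in which all closed balls are sequentially compact.

He adds a second hypothesis: essentially, either the $k$-centres lie in the support of $P$, or $E$ is a normed space with the $\tau$-Kadec–Klee property. For nondegenerate $P$ he concludes that minimizing sequences have convergent subsequences and that empirical $k$-centres are consistent. His example for the need of the Kadec–Klee property uses $c_0$ with its weak topology, where **B** also fails, and it concerns only minimizing sequences.

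In this paper we determine how much of the second hypothesis is needed when **B** holds. The answers depend on the growth condition
$$\phi(u+1)-\phi(u)=o(\phi(u+c))\quad(u\to\infty)\quad\text{for some }c\ge0.\tag{2}$$
For $\phi(u)=\exp(u^\alpha)-1$, $\alpha>0$, it holds exactly when $\alpha\ne1$.

Our main result is a lower bound against all estimators, together with a matching construction (Theorem 3.1). *Condition **B** alone guarantees a consistent estimator of $k$-centres for all laws (1) if and only if $\phi$ satisfies (2).* When (2) fails, one countable metric space defeats every estimator, for every $k$, even on laws with a unique $k$-centre. For convex $\phi$ and $k=1$, the same happens under a strictly convex, almost isometric renorming of any infinite-dimensional separable reflexive space (Theorem 3.2).

The same proofs treat $\phi(u)=u^p$, $p>1$, for laws that have a moment of order $q\ge p-1$ and possess a $k$-centre. Here **B** suffices if and only if $q>p-1$. So the Kadec–Klee axiom in Jaffe's strong law [11], which assumes $q=p-1$, cannot be removed by changing the estimator.

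For minimizing sequences we work in separable dual spaces, with convex, strictly increasing $\phi$. We find the geometric condition that is necessary and sufficient for Lember's conclusion to hold for all such $\phi$ and all $k$ (Theorem 2.1). It is strictly weaker than the weak* Kadec–Klee property. A single $\phi$ detects this condition in every such space if and only if it violates (2) (Theorems 2.1 and 2.2).

The rest of Section 1 fixes the setting. Section 2 treats minimizing sequences. Section 3 treats estimators, and Subsection 3.1 discusses earlier work on consistency.

### 1.2. The Loss Function

Throughout, $\phi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and not identically zero, with $\phi(0)=0$. We fix $x_0\in E$ and write $|x|=d(x,x_0)$. Normed spaces are real, and in them $x_0=0$. Balls are closed, $h$ is the Hausdorff metric, and $P_n$ is the empirical measure of independent observations $X_1,\dots,X_n$ with law $P$.

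We consider two cases, each with a weight $\psi$:

* **(L)** $\phi$ is arbitrary and $\psi=1+\phi$;
* **(M)** $\phi(u)=u^p$ and $\psi(u)=1+u^q$, where $p>1$ and $q\ge p-1$.

For a finite measure $\mu$ put $\|\mu\|_c=\int\psi(|x|+c)\,d\mu$. Let $\mathcal P$ be the class of laws with $\|P\|_c<\infty$ for every $c$. In case (L) this is the class (1).

In case (M), $W$ may be infinite. As in [11, 19], we therefore use
$$V(A,P)=\int\big[\phi(d(x,A))-\phi(|x|)\big]\,P(dx).$$
If $A\subset B(x_0,R)$, the integrand is bounded in modulus by the integrable function $\omega_R(|x|)$, where
$$\omega_R(u)=\phi(u+R)-\phi((u-R)^+).$$
The minimizers of $V(\cdot,P)$ in $\mathcal E_k$ are the $k$-centres, and $\mathcal U_k(P)$ is the set of them. In case (L), $V$ and $W$ differ by a constant. We use the same definitions for finite measures.

In case (L) let $W_k(P)=\inf_{\mathcal E_k}W(\cdot,P)$. A sequence in $\mathcal E_k$ is *minimizing* if its loss tends to $W_k(P)$. We call $P$ *nondegenerate* if $k=1$ or $W_{k-1}(P)>0$. For nondegenerate $P\in\mathcal P$ we use three facts from [14].

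**P1.** *Minimizing sequences are bounded* (Proposition 1.1 and Lemma 2.1 there).

**P2.** *Assume **B**, and let $\phi$ be strictly increasing. Every minimizing sequence has a subsequence $\{a_1^n,\dots,a_k^n\}$ such that $a_i^n\to a_i$ in $\tau$, where $A=\{a_1,\dots,a_k\}$ is a $k$-centre with $k$ points. Each cell $S_i=\{x:d(x,a_i)<d(x,A\setminus\{a_i\})\}$ has positive measure, and $d(x,a_i^n)\to d(x,a_i)$ for almost every $x\in S_i$* (Lemma 2.2 and Corollaries 2.1, 2.2).

**P3.** *Almost surely, $W_k(P_n)\to W_k(P)$, and every sequence in $\mathcal E_k$ with $W(A_n,P_n)-W_k(P_n)\to0$ is minimizing for $P$* (Lemma 3.1 and Remark 3.1).

### 1.3. The Growth Condition

Put $\Delta(u)=\phi(u+1)-\phi(u)$ and consider

**S**: $\Delta(u)=o(\psi(u+c))$ as $u\to\infty$, for some $c\ge0$.

In case (M), **S** means $q>p-1$. In case (L) it is equivalent to (2). It then holds if $\phi(u+1)/\phi(u)$ tends to $1$ or to $\infty$, and it fails for $e^u-1$. It can also fail at polynomial growth, for example if $\phi(u)\asymp u^2$ and $\phi(2^n+1)\ge2\phi(2^n)$ for large $n$.

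LEMMA 1.1. *If **S** fails, then for every $c\ge0$ there is $\kappa_c<\infty$ such that*
$$\psi(l+c)\le\kappa_c\,\Delta(l)\tag{3}$$
*for infinitely many positive integers $l$. Along these integers $\Delta(l)\to\infty$.*

*Proof.* We have $\limsup_u\Delta(u)/\psi(u+c+1)>0$. One of the integers $l=\lfloor u\rfloor,\lfloor u\rfloor+1$ satisfies $\Delta(l)\ge\Delta(u)/2$, and this gives (3). A bounded $\phi$ satisfies **S**, so $\psi$ is unbounded. ∎

## 2. MINIMIZING SEQUENCES

In this section $E$ is a separable dual Banach space and $\tau$ is its weak* topology, so **B** holds. We are in case (L), and $\phi$ is convex and strictly increasing.

### 2.1. Flat Vectors

Let $D(x;a)=\lim_{s\downarrow0}(\|x+sa\|-\|x\|)/s$. This function is convex in $a$, and
$$|D(x;a)|\le\|a\|,\qquad D(rx;a)=D(x;a)\ \ (r>0),\qquad\|x+a\|\ge\|x\|+D(x;a).$$

DEFINITION 2.1. A weak* null sequence $\{y_n\}$ with $\inf\|y_n\|>0$ is called *escaping*. A unit vector $u$ is *flat* for it if $\|ru-y_n\|\to r$ for some $r>0$. A probability measure $\nu$ on the unit sphere is *balanced* if $\int D(u;a)\,\nu(du)\ge0$ for all $a\in E$, that is, if $0$ is a median of $\nu$.

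If $\|ru-y_n\|\to r$, the same holds for every larger $r$, by the triangle inequality and weak* lower semicontinuity. In particular, the flat vectors form an $F_\sigma$ set.

The weak* Kadec–Klee property says that no escaping sequence has a flat vector. We ask for less.

**K**: for no escaping sequence does the set of flat vectors carry a balanced measure.

LEMMA 2.1. *Let $P\in\mathcal P$ be nondegenerate, and suppose that some minimizing sequence has no $h$-convergent subsequence. Then there are an escaping sequence $\{y_n\}$, a nonzero measure $Q$ with all $\|Q\|_c$ finite, and a measurable function $g$ such that*
$$\|x-y_n\|\to\|x\|>0,\qquad0<g(x)\le\Delta(\|x\|)\qquad Q\text{-a.e.},\tag{4}$$
$$\int g(x)D(x;a)\,Q(dx)\ge0\quad\text{for all }a\in E.\tag{5}$$

*Proof.* Apply **P2**. For some $i$, a subsequence of $y_n=a_i^n-a_i$ is escaping. Translate so that $a_i=0$, and let $Q$ be the restriction of $P$ to $S_i$. Then $\|x-y_n\|\to\|x\|$ almost everywhere for $Q$, and this convergence is impossible at $x=0$.

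Replacing $a_i$ by another point cannot increase the loss outside $S_i$. Hence $0$ is a $1$-centre of $Q$. Differentiate its loss in the direction $-a$. For step sizes at most $1$, the difference quotients are dominated by $\|a\|\phi(\|x\|+\|a\|+1)$. We obtain
$$\max_{g\in G}\int g(x)D(x;a)\,Q(dx)\ge0,\qquad G=\{g\in L_1(Q):\phi'_-(\|x\|)\le g(x)\le\phi'_+(\|x\|)\}.$$
The set $G$ is convex and weakly compact. The integral is linear and weakly continuous in $g$, and convex in $a$. By the minimax theorem [8], $\inf_a$ and $\max_g$ can be interchanged, which gives (5). Finally, $0<\phi'_-(u)\le\phi'_+(u)\le\Delta(u)$ for $u>0$. ∎

LEMMA 2.2. *If both **S** and **K** fail, then for $k=1$ some $P\in\mathcal P$ has a minimizing sequence with no convergent subsequence.*

*Proof.* Let $\nu$ be a balanced measure on the flat vectors of an escaping sequence $\{y_n\}$. Let $F_m$ consist of the unit vectors $u$ for which $m$ is the least positive integer with $\|mu-y_n\|\to m$.

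Choose integers $c_m\to\infty$ so slowly that $\sum_m\nu(F_m)\kappa_{c_m}<\infty$. Choose $l_m\ge m$ satisfying (3) with $c=c_m$. Put $r_m=l_m+1$ and $\lambda_m=\phi'_+(r_m)\ge\Delta(l_m)$, and define
$$Q=\sum_m\lambda_m^{-1}\int_{F_m}\delta_{r_mu}\,\nu(du).$$
For each $c$ we have $\psi(r_m+c)/\lambda_m\le\kappa_{c_m}$ for all large $m$. So the normalization $P$ of $Q$ belongs to $\mathcal P$. By convexity,
$$V(a,Q)\ge\sum_m\int_{F_m}(\|r_mu-a\|-r_m)\,d\nu\ge\int D(u;-a)\,d\nu\ge0.$$
Thus $0$ is a $1$-centre. Dominated convergence gives $V(y_n,Q)\to0$, so $\{y_n\}$ is minimizing. Being escaping, it has no norm convergent subsequence. ∎

### 2.2. The Characterization

THEOREM 2.1. *For a separable dual space $E$ the following are equivalent.*

**1)** *$E$ satisfies **K**.*

**2)** *For every convex, strictly increasing $\phi$, every $k$ and every nondegenerate law satisfying (1), each minimizing sequence has a subsequence converging in $h$ to a $k$-centre.*

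**3)** *Statement 2) holds for $k=1$ and one convex, strictly increasing $\phi$ that violates (2).*

*Proof.* The limit of a convergent minimizing sequence is a $k$-centre. So if 2) fails, Lemma 2.1 applies. The normalized image of $g\,dQ$ under $x\mapsto x/\|x\|$ is balanced and is carried by flat vectors, so **K** fails. Clearly 2) implies 3). By Lemma 2.2, 3) implies 1). ∎

By **P3**, condition **K** also gives the strong consistency of empirical $k$-centres in the setting of 2).

In the next two constructions $|\cdot|_2$ is a Hilbert norm, and $z^\pm$ are the coordinatewise positive and negative parts of $z\in\ell_2$. If $z_n\to0$ weakly, then
$$|(z+z_n)^\pm|_2^2-|z_n^\pm|_2^2\to|z^\pm|_2^2.\tag{6}$$
This is clear for finitely supported $z$, and it follows for all $z$ by approximation.

EXAMPLE 2.1. *Condition **K** is strictly weaker than the Kadec–Klee property.* On $\mathbb R\oplus\ell_2$ consider the equivalent norm
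$$\|(t,z)\|=\max\{t+|z^+|_2,\ -t+|z^-|_2\},$$
a variant of Bynum's norms [5]. The vector $(1,0)$ is flat for $y_n=(0,e_n)$, so the Kadec–Klee property fails.

Let $y_n=(t_n,z_n)$ be any escaping sequence. Along a subsequence, $|z_n^\pm|_2\to\alpha_\pm$, and the limits are not both zero. For $u=(t,z)$, (6) gives
$$\|ru-y_n\|\to\max\Big\{rt+\sqrt{r^2|z^+|_2^2+\alpha_-^2},\ -rt+\sqrt{r^2|z^-|_2^2+\alpha_+^2}\Big\}.$$
If $\alpha_+>0$, every flat $u$ has $-t+|z^-|_2<1$, and therefore $D(u;(-1,0))=-1$. If $\alpha_->0$, every flat $u$ has $D(u;(1,0))=-1$. In neither case do the flat vectors carry a balanced measure.

The restriction on $\phi$ in 3) is sharp.

THEOREM 2.2. *Let $\phi$ be convex, strictly increasing and satisfy (2). Separable Hilbert space has an equivalent norm that fails **K**, although statement 2) of Theorem 2.1 holds for this $\phi$ and all $k$.*

*Proof.* Let $v_1,v_2,\dots$ be an orthonormal basis of a Hilbert space $H$. Put
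$$w_0=1,\qquad w_i=\tfrac12(\sqrt3/2)^{i-1}\ \ (i\ge1),\qquad v_0=-\sum_{i\ge1}w_iv_i.$$
All the $v_i$ are unit vectors, and $|\langle v_i,v_j\rangle|\le\frac12$ for $i\ne j$. Take $c$ from **S**, and choose $\varepsilon_i\in(0,\frac1{100}]$ tending to $0$ such that
$$\Delta(r)\le w_i\psi(r+c)\quad\text{for }r\ge\varepsilon_i^{-1/2}.\tag{7}$$
For $f=(\xi,\zeta)\in H\oplus\ell_2$ define
$$p_i(f)=\langle v_i,\xi\rangle+\varepsilon_i|\zeta^-|_2,\qquad N(f)=\max\Big\{|f|_2,\ \sup_{i\ge0}p_i(f),\ \sup_{i\ge0}p_i(-f)\Big\}.$$
The $p_i$ are sublinear, so $N$ is an equivalent norm. Let $E$ be $H\oplus\ell_2$ with the norm $\|\cdot\|$ dual to $N$.

Put $u_i=(v_i,0)$. Then $N(u_i)=\|u_i\|=\|u_i-\varepsilon_i(0,e_n)\|=1$, so every $u_i$ is flat for $\{(0,e_n)\}$. Also $D(u_i;a)\ge\langle u_i,a\rangle$ and $\sum_{i\ge0}w_iu_i=0$. The normalization of $\sum w_i\delta_{u_i}$ is therefore balanced, and **K** fails.

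Suppose that 2) fails for $\phi$. Take $y_n=(\xi_n,z_n)$, $Q$ and $g$ from Lemma 2.1. We may assume that $|y_n|_2\to\alpha>0$ and $|z_n^\pm|_2\to\alpha_\pm$. Fix $x$ with $\|x-y_n\|\to\|x\|$. Let $f=(\xi,\zeta)$ be any norming functional of $x$, so that $N(f)=1$ and $\langle f,x\rangle=\|x\|$.

Let $f_n\to0$ weakly and $\langle f_n,-y_n\rangle\to b$. Evaluation at $x-y_n$ gives
$$\liminf_nN(f+sf_n)\ge1+sb/\|x\|\qquad(s>0).\tag{8}$$
At most one of the numbers $p_i(\pm f)$ exceeds $0.99$. Indeed, $p_i(f)>0.99$ implies $|\xi-v_i|_2\le0.2$, and then all the others are at most $0.71$. For small $s$, the terms not exceeding $0.99$ at $f$ stay below $1$ at $f+sf_n$, uniformly in $n$. Moreover, $\limsup_n|f+sf_n|_2\le1+O(s^2)$. Hence, if $b>0$, an exceptional term exists, and it alone satisfies (8) for small $s$.

Take $f_n=-y_n$, and suppose that the exceptional term is $p_i(f)$. By (6), for small $s>0$,
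$$\langle v_i,\xi\rangle+\varepsilon_i\sqrt{|\zeta^-|_2^2+s^2\alpha_+^2}\ge1+s\alpha^2/\|x\|.$$
At $s=0$ the left side is at most $1$. It follows that $\zeta^-=0$, $\langle v_i,\xi\rangle=1$ and $\varepsilon_i\alpha_+\ge\alpha^2/\|x\|$. Thus
$$f=u_i,\qquad\alpha_+>0,\qquad\|x\|\ge\alpha/\varepsilon_i.$$
Next take $f_n=(0,z_n^-)$. Now $b=\alpha_-^2$ and $p_i(f+sf_n)=1$, so $\alpha_-=0$.

If the exceptional term is $p_i(-f)$, we obtain in the same way $f=-u_i$, $\|x\|\ge\alpha/\varepsilon_i$ and $\alpha_->0=\alpha_+$. So the sign does not depend on $x$ or $f$. The norming functionals of $x$ form a convex countable set, so there is only one.

Consequently $Q$ is carried by disjoint Borel sets $Y_i$ on which $\|x\|\ge\alpha/\varepsilon_i$ and $D(x;a)=\pm\langle u_i,a\rangle$, with a fixed sign. Put $m_i=\int_{Y_i}g\,dQ$. By (5), $\sum m_iv_i=0$. Hence $m_i=m_0w_i$ and $m_0>0$. By (4) and (7),
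$$\int_{Y_i}\psi(\|x\|+c)\,dQ\ge m_i/w_i=m_0$$
for all large $i$. This contradicts $\|Q\|_c<\infty$. ∎

## 3. ESTIMATORS OF k-CENTRES

### 3.1. The Estimation Problem

We return to separable metric spaces and to both cases (L) and (M). An *estimator* is a sequence of measurable maps $T_n:E^n\to\mathcal E_k$. It is *consistent at $P$* if $\inf_{A\in\mathcal U_k(P)}h(T_n,A)\to0$ in probability. No rate and no uniformity in $P$ is required.

Most earlier results concern empirical centres. Pollard [17] treated Euclidean spaces, Cuesta and Matrán [6] uniformly convex spaces, and Lember [14] the setting of Subsection 1.1. Thorpe et al. [20] obtained weak convergence in reflexive spaces. For $k=1$, Schötz [19] reached moments of order $p-1$ in Heine–Borel spaces. Jaffe [11] extended this to spaces with an abstract weak convergence. His first two axioms follow from **B**, and his third is a Kadec–Klee property. For $k\ge2$, Blanchard, Jaffe and Zhivotovskiy [3] showed that empirical $k$-means can diverge under a first moment, even on the line. The lower bound of [10] concerns uniform performance near laws with nonunique means. Ours concerns convergence at a single law with a unique centre.

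Topological criteria for consistency go back to Le Cam and Schwartz [13]; see [4] for recent work. The result closest to ours in mechanism is due to Dembo and Peres [7]. They showed that more hypotheses about a mean can be decided in the limit under a moment of order greater than one than under a first moment. Hiding a small mass far away is the device of Bahadur and Savage [1]. Neither obstructs the *estimation* of a real mean. In our examples, the failure of the Kadec–Klee property turns an arbitrarily small imbalance into a displacement of the centre of fixed size.

### 3.2. A Consistent Estimator

Identify $a\in E^k$ with the set of its coordinates. Give $E^k$ the maximum metric, which dominates $h$, and write $V(a)=V(a,P)$. The test below bounds its own error by comparing two half-samples, as in [2].

LEMMA 3.1. *Assume **S**, and let $C\subset E^k$ be bounded and nonempty. There are tests based on $X_1,\dots,X_{2n}$ which, for every $P\in\mathcal P$, almost surely decide correctly for all large $n$ whether $\inf_CV=\inf_{E^k}V$.*

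*Proof.* For integers $R\ge1$ let $D_R=B(x_0,R)^k$.

*A search radius.* In case (M) put $R_n=n$.

In case (L), let $l$ be the least integer in $[1,k]$ with $W_l(P)=0$, or $l=k$ if there is none. Then $W_l(P)=W_k(P)$, and $P$ is nondegenerate for $l$ and all smaller integers. Define $l_n$ in the same way from $P_n$. By **P3** and the inequality $\mathbf EW_l(P_n)\le W_l(P)$, almost surely $l_n=l$ eventually.

Let $A_n$ be the first member of a fixed dense sequence in $E^{l_n}$ with $W(A_n,P_n)\le W_{l_n}(P_n)+1/n$. Let $R_n$ be the least positive integer such that $B(x_0,R_n)$ contains $A_1,\dots,A_n$. By **P3** and **P1**, almost surely $R_n$ is eventually equal to some $R_\infty$, and
$$\inf_{D_{R_\infty}}V=\inf_{E^k}V.\tag{9}$$

*An observable error bound.* Let $g_a(x)=\phi(d(x,a))-\phi(|x|)$. Let $g_a^n$ be $g_a$ clipped to $[-n^{1/8},n^{1/8}]$, and put $V_n(a)=P_ng_a^n$.

With $c$ from **S**, let $\Psi_R(u)=\psi(u+c+R)$ in case (L), and let $\Psi_R=\psi$ in case (M). By telescoping, $\omega_R=o(\Psi_R)$. Hence
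$$\eta_{n,R}:=\sup_u\frac{(\omega_R(u)-n^{1/8})^+}{\Psi_R(u)}\to0\qquad(n\to\infty).$$
Regard $\Psi_R$ also as the function $\Psi_R(|x|)$ on $E$. Then $|g_a-g_a^n|\le\eta_{n,R}\Psi_R$ for $a\in D_R$.

Let $P_n'$ be the empirical measure of $X_{n+1},\dots,X_{2n}$, and put
$$Z_{n,R}=\sup_{a\in D_R}|(P_n-P)g_a^n|,\qquad Z'_{n,R}=\sup_{a\in D_R}|(P_n-P'_n)g_a^n|.$$
All suprema and infima over $a$ are measurable, by separability and continuity. Jensen's inequality gives $\mathbf EZ_{n,R}\le\mathbf EZ'_{n,R}$.

Changing one observation changes either variable by at most $2n^{-7/8}$. By the bounded differences inequality [15], each deviates from its mean by more than $n^{-1/4}$ with probability at most $2\exp(-n^{1/4}/4)$. By the Borel–Cantelli lemma, almost surely $Z_{n,R}\le Z'_{n,R}+2n^{-1/4}$ for all large $n$ and all $R\le n$. Define
$$\epsilon_{n,R}=Z'_{n,R}+2n^{-1/4}+\eta_{n,R}(1+P_n\Psi_R).$$
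Fix $R_C$ with $C\subset D_{R_C}$. Almost surely, for all large $n$,
$$\sup_{D_R}|V_n-V|\le\epsilon_{n,R}\quad\text{whenever }R_C\le R\le\max(R_C,R_n).\tag{10}$$
Here we used that eventually $P\Psi_R\le1+P_n\Psi_R$ for all these $R$. This follows from the strong law, because only finitely many functions $\Psi_R$ occur in case (L), and only one in case (M).

For fixed $R$, the family $\{g_a:a\in D_R\}$ is equicontinuous and has a continuous integrable envelope. By Ranga Rao's theorem [18], $\sup_{D_R}|(P_n-P)g_a|\to0$ almost surely. Since $P'_n=2P_{2n}-P_n$ and $\eta_{n,R}\to0$, it follows that $\epsilon_{n,R}\to0$ almost surely.

*The test.* Accept $C$ if
$$\inf_CV_n\le\inf_{D_R}V_n+2\epsilon_{n,R}$$
for every $R$ in the range (10). If $\inf_CV=\inf V$, then (10) shows that $C$ is eventually accepted.

Otherwise $\inf_{D_R}V<\inf_CV$ for some fixed $R$ that eventually lies in this range. In case (L) this follows from (9). Since $\epsilon_{n,R}\to0$, the set $C$ is eventually rejected. ∎

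PROPOSITION 3.1. *Assume **B** and **S**. There is an estimator that converges almost surely to a $k$-centre of $P$, for every $P\in\mathcal P$ that has one. In case (L), every $P\in\mathcal P$ has one.*

*Proof.* Balls are sequentially $\tau$-closed, so $d(\cdot,x)$ is sequentially $\tau$-lower semicontinuous. By Fatou's lemma, so is $V$ on bounded sets. Thus $V$ attains its infimum on each nonempty finite intersection $C$ of balls of $E^k$. With (9), this proves the last assertion.

It also shows that Lemma 3.1 decides in the limit whether such a set $C$ contains a minimizer of $V$. We always reject the empty set.

We now use the selection scheme of [12]. Let $\{b_j\}$ be dense in $E^k$, and put $C_0=E^k$. Define
$$C_m=C_{m-1}\cap B(b_{j_m},2^{-m}),$$
where $j_m$ is the least index for which this set contains a minimizer. Choose a minimizer in each $C_m$. A $\tau$-convergent subsequence yields a minimizer $a^*\in\bigcap_mC_m$.

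Given $2n$ or $2n+1$ observations, run the same recursion with "contains a minimizer" replaced by "is accepted by the $n$th test". Use at most $n$ steps and only indices $j\le n$, and stop if no index is accepted. Output the last selected $b_j$, or $b_1$ if none was selected.

The first $m$ steps of the true recursion involve finitely many tests. So almost surely they are reproduced for all large $n$. The last accepted set is then a nonempty subset of $C_m$, and the output is within $3\cdot2^{-m}$ of $a^*$. ∎

### 3.3. Lower Bounds

Fix $A_0\in\mathcal E_k$, a finite measure $\mu_0$ of mass at least $1$, and a family $\mathcal N$ of finite measures. All these measures are assumed to have bounded support. A finite or infinite sum $\mu_0+\nu_1+\nu_2+\cdots$ is *admissible* if $\nu_m\in\mathcal N$ and $\|\nu_m\|_m\le2^{-m}$ for each $m$. The normalization of an admissible sum belongs to $\mathcal P$.

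LEMMA 3.2. *Assume the following.*

*i) $A_0$ is the only $k$-centre of each admissible sum.*

*ii) For every finite admissible sum $\mu$, every $c$ and every $\epsilon\in(0,1]$, there are finite measures $\alpha,\beta_1,\beta_2,\dots$ such that*
$$\alpha+\beta_i\in\mathcal N,\qquad\|\alpha+\beta_i\|_c\le\epsilon,\qquad\beta_i(E)\to0,$$
*and $\mu+\alpha$ has $k$-centres, all at distance at least $1/2$ from $A_0$.*

*Let $\{T_n\}$ be consistent at the normalizations of all these measures $\mu+\alpha$. Then there is $P\in\mathcal P$ such that*
$$\mathcal U_k(P)=\{A_0\}\quad\text{and}\quad\limsup_nP^n\{h(T_n,A_0)\ge1/4\}=1.\tag{11}$$

*Proof.* Put $n_0=1$. Given the sum $\mu_{m-1}$ and the integer $n_{m-1}$, apply ii) with $c=m$ and $\epsilon=2^{-m}/n_{m-1}$. Let $Q_m$ be the normalization of $\mu_{m-1}+\alpha$. Choose $n_m>n_{m-1}$ with
$$Q_m^{n_m}\{h(T_{n_m},A_0)\ge1/4\}\ge1-1/m.$$
Then choose $i$ with $\beta_i(E)\le2^{-m}/n_m$, and put $\mu_m=\mu_{m-1}+\alpha+\beta_i$.

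Let $P$ be the normalization of the resulting infinite admissible sum. By i), its only $k$-centre is $A_0$. The sum exceeds $\mu_{m-1}+\alpha$ by a measure of mass at most $2^{1-m}/n_m$. Hence $P\ge(1-2^{1-m}/n_m)Q_m$, and so $P^{n_m}\ge(1-2^{1-m})Q_m^{n_m}$. This proves (11). ∎

**A countable space.** Let $E_*$ consist of points $a_m$, $m\ge0$, and points $x(l,j,i)$, where $l,i\ge1$ and $j$ are integers. For distinct points put
$$d(a_m,a_{m'})=1,\qquad d\big(x(l,j,i),x(l',j',i')\big)=l+l',$$
$$d\big(x(l,j,i),a_m\big)=\begin{cases}l+1,&\text{if }j>0,\ m=j,\text{ or if }j<0,\ m\ne-j,\\ l,&\text{otherwise.}\end{cases}$$
The triangle inequality holds because $l\ge1$ and the last distance lies in $\{l,l+1\}$. Take $x_0=a_0$.

Let $\tau$ isolate every point except $a_0$, and give $a_0$ the cofinite neighbourhoods. This topology is compact and metrizable. Every infinite ball contains $a_0$, so **B** holds.

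PROPOSITION 3.2. *Suppose that **S** fails, and let $k\ge1$. If an estimator on $E_*$ is consistent at all boundedly supported laws with a unique $k$-centre, then (11) holds for some $A_0$ and some $P\in\mathcal P$.*

*Proof.* Choose an integer $r\ge1$ with $\phi(r)>0$ and $\Delta(r)>0$. For $j\ne0$, let $\sigma_{l,j}$ be the uniform law on the points $x(l,j,i)$ with $i\le\phi(l+1)+1$.

Let $\nu$ be any nonnegative combination of the laws $\sigma_{l,j}$ and $\sigma_{r,-j}$, $j>0$, with mass at most $3$. For every $A\in\mathcal E_k$,
$$V(A,\nu)\ge-\Gamma,\qquad\Gamma:=3(k+\Delta(r)).\tag{12}$$
Indeed, each atom lying in $A$ contributes at least $-3$. At all other atoms the integrand is at least $-\Delta(r)$.

Choose an integer $N$, and then $M$, such that
$$(N-1)\Delta(r)>\phi(r)+\Gamma,\qquad M\phi(r)>N\phi(r)+\Gamma.$$
Take distinct points $z_1,\dots,z_{k-1},y_1,\dots,y_N$ of the form $x(r,0,i)$. Put
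$$\rho=M\sum_i\delta_{z_i}+\sum_i\delta_{y_i},\qquad A_m=\{z_1,\dots,z_{k-1},a_m\}.$$
Then $V(A_0,\rho+\nu)=-(k-1)M\phi(r)$. By (12), a set that misses some $z_i$ exceeds this value by at least $M\phi(r)-N\phi(r)-\Gamma>0$. A set that contains all the $z_i$ but no $a_m$ exceeds it by at least $(N-1)\Delta(r)-\phi(r)-\Gamma>0$. So only the sets $A_m$ need to be compared.

For $j,m\ge1$, the difference $V(A_m,\cdot)-V(A_0,\cdot)$ equals
$$0\ \text{ at }\rho,\qquad\Delta(l)1_{\{m=j\}}\ \text{ at }\sigma_{l,j},\qquad-\Delta(r)1_{\{m=j\}}\ \text{ at }\sigma_{r,-j}.$$
Let $\mu_0=\rho+\sum_{j\ge1}2^{-j}\sigma_{r,j}$. Let $\mathcal N$ consist of the measures $\alpha+\beta$ with
$$\alpha=s\,\sigma_{r,-j},\qquad\beta=s\,\frac{\Delta(r)}{\Delta(l)}\,\sigma_{l,j}\qquad(s>0,\ j\ge1,\ \Delta(l)>0).$$
The differences above vanish on $\mathcal N$. So for each admissible sum the value at $A_m$ exceeds that at $A_0$ by $2^{-m}\Delta(r)$. This proves i).

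For ii), let $l$ run through the integers in (3). Then $\beta(E_*)\to0$, and
$$\|\alpha+\beta\|_c\le s\big(\psi(r+1+c)+\Delta(r)\kappa_c\big).$$
Choose $s$ so that the right side is at most $\epsilon$, and then choose $j$ with $2^{-j}<s$. The only $k$-centre of $\mu+\alpha$ is $A_j$, and $h(A_j,A_0)=1$. Lemma 3.2 applies. ∎

**Reflexive spaces.** For a Banach space consider the following property.

**F**: there are unit vectors $e_j$, norm-one functionals $f_j$ separating the points of $E$, and $r_0>0$, such that $f_j(e_j)=1$ and $\limsup_j\|r_0e_i\pm e_j\|\le r_0$ for every $i$.

Tsirelson's space, with the norm of Figiel and Johnson [9], is reflexive and has **F**, since there $\|e_i\pm e_j\|=1$ for $i\ne j$.

PROPOSITION 3.3. *Let $E$ be a separable reflexive space with **F**. Let $k=1$, let $\phi$ be convex, and suppose that **S** fails. If an estimator is consistent at all boundedly supported laws, then (11) holds with $A_0=\{0\}$ for some $P\in\mathcal P$.*

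*Proof.* By Lemma 1.1, $\lambda=\phi'_+$ is unbounded. So we can choose $r\ge\max(r_0,2)$ such that $\phi(r-1)>0$ and $\phi$ is not affine on any neighbourhood of $r$. Then
$$\phi(|r-t|)+\phi(|r+t|)>2\phi(r)\quad\text{for }t\ne0.$$
Put $\mu_0=\sum_{j\ge1}2^{-j}(\delta_{re_j}+\delta_{-re_j})$. We have $\|re_j\pm a\|\ge|r\pm f_j(a)|$, and the $f_j$ separate points. Hence $V(a,\mu_0)>0$ for $a\ne0$.

Let $\mathcal N$ consist of the measures $\alpha+\beta$ with
$$\alpha=s\,\delta_{re_j},\qquad\beta=s\,\frac{\lambda(r)}{\lambda(L)}\,\delta_{-Le_j}\qquad(s>0,\ j\ge1,\ L\ge r).$$
By convexity, $V(a,\alpha+\beta)\ge-s\lambda(r)f_j(a)+s\lambda(r)f_j(a)=0$. This proves i).

For ii), take $L=l+1$ with $l$ as in (3), so that $\lambda(L)\ge\Delta(l)$. Using (3) with $c+1$ in place of $c$, we get $\beta(E)\to0$ and
$$\|\alpha+\beta\|_c\le s\big(\psi(r+c)+\lambda(r)\kappa_{c+1}\big).$$
Fix $s$ so that the right side is at most $\epsilon$.

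It remains to choose $j$. A finite admissible sum $\mu$ is carried by a bounded set of points $\pm Le_i$ with $L\ge r_0$. Property **F** and Fatou's lemma give $\limsup_jV(e_j,\mu)\le0$. Therefore, as $j\to\infty$,
$$V(e_j,\mu+\alpha)\le s\big(\phi(r-1)-\phi(r)\big)+o(1).$$
On the other hand,
$$V(a,\mu+\alpha)\ge s\big(\phi(r-\tfrac12)-\phi(r)\big)\quad\text{if }\|a\|\le\tfrac12.$$
Since $\phi(r-1)<\phi(r-\frac12)$, for large $j$ all centres of $\mu+\alpha$ have norm greater than $1/2$. Centres exist by reflexivity, and Lemma 3.2 applies. ∎

### 3.4. Main Estimation Results

Propositions 3.1 and 3.2 give the following theorem.

THEOREM 3.1. *Fix $k\ge1$. In each of the cases (L) and (M) the following are equivalent.*

**1)** *Condition **S** holds.*

**2)** *Every separable metric space satisfying **B** admits an estimator that converges almost surely to a $k$-centre, for every $P\in\mathcal P$ that has one.*

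**3)** *The space $E_*$ admits an estimator that is consistent at every $P\in\mathcal P$ with a unique $k$-centre.*

THEOREM 3.2. *Every infinite-dimensional separable reflexive space has strictly convex norms, arbitrarily close to its own, with the following property. For $k=1$ and every convex $\phi$, in either case (L) or (M), an estimator consistent at all $P\in\mathcal P$ exists if and only if **S** holds.*

*Proof.* Let $0<\varepsilon<1$. By Pełczyński's theorem [16], there is a biorthogonal system $(e_j,f_j)$ with $\|f_j\|=1$ and $\|e_j\|\le1+\varepsilon$, whose functionals separate points. Put
$$N(x)=\max\Big\{\frac{\|x\|}{1+3\varepsilon},\ \sup_j|f_j(x)|\Big\},\qquad\|x\|'=N(x)+\varepsilon\Big(\sum_j4^{-j}f_j(x)^2\Big)^{1/2}.$$
The second summand makes $\|\cdot\|'$ strictly convex, and
$$(1+3\varepsilon)^{-1}\|x\|\le\|x\|'\le(1+\varepsilon)\|x\|.$$

Let $\theta_j=1+\varepsilon2^{-j}$. Both $e_j/\theta_j$ and $\theta_jf_j$ have new norm $1$. For $i\ne j$ and $|t|\le\varepsilon$ we have $N(e_i+te_j)=1$. Hence $\|e_i+te_j\|'\to\theta_i$ as $j\to\infty$, uniformly in these $t$. This gives **F** with $r_0=2/\varepsilon$. Proposition 3.3 now shows that **S** is necessary.

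Sufficiency follows from Proposition 3.1 once every $P\in\mathcal P$ has a centre. Only case (M) needs checking. There the integrand of $V(a,P)$ is at least $-p|x|^{p-1}|a|$ everywhere, and it grows like $|a|^p$ on a bounded set of positive measure. So the continuous convex function $V(\cdot,P)$ is coercive, and it attains its minimum. ∎

EXAMPLE 3.1. Give Hilbert space one of the norms of Theorem 3.2.

For $\phi(u)=e^u-1$, every law satisfying (1) has exactly one centre, but no estimator is consistent at all these laws. For $\phi(u)=u^2$, and also for $\phi(u)=e^{u^2}-1$, some estimator is strongly consistent at all laws satisfying (1).

For $\phi(u)=u^2$, every law with a first moment has exactly one centre. No estimator is consistent on this class. For each $q>1$, some estimator is strongly consistent at all laws with a moment of order $q$.

*Remark 3.1.* In $\mathbb R^d$, Proposition 3.1 gives a strongly consistent estimator of $k$-means for every law that has a first moment and possesses a $k$-centre. The balanced estimator of [3, Theorem 4.6] requires a parameter chosen according to the unknown law.

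For $k=1$ one uses the sample mean. For $k\ge2$ and $t>0$ we have
$$V(\{0,\pm te_i\},P)\le-t^2P\{\pm x_i\ge t\}.$$
If a $k$-centre exists, the left side is bounded below, so $P\{|x|\ge t\}=O(t^{-2})$. Hence case (M) applies with $p=2$ and $q=3/2$.
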